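\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Near-optimal non-adaptive algorithms for threshold group testing with a gap and arbitrarily many defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In threshold group testing, a pool is positive if it holds at least $u$ defectives, negative if it holds at most $\ell$, and arbitrary in between. With gap $g=u-\ell-1$, the aim is to recover the defectives with at most $g$ false positives and $g$ false negatives. When $u>1$, the $n$ items cannot be tested one at a time, and the classical substitute is to test all $\binom nu$ pools of size $u$.

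We determine the cost of the best substitute, up to polylogarithmic factors. Fix the gap, let $u\le n/2$, allow $e$ erroneous outcomes, and put $z=2e+1$. The optimal number of non-adaptive tests for recovering every set of at least $u$ defectives is
\[
\tT\Big(n\sqrt u+\frac{zn^{g+1}}{u^g}+\min\{(u+z)u^{g+1},\,zn^{g+1}\}\Big).
\]
It is attained with a polynomial-time decoder whose exponent depends only on $g$.

We also treat at most $d\ge 2u$ defectives. Our bounds then match, up to polylogarithmic factors, for constant thresholds and all large $d$. Without gap and errors they also match when $n\le du^{1/4}$, where the answer is $\tT(d\sqrt u)$. In the remaining cases they differ by a factor of at most $\tO(u^2)$.
\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman~\cite{dorfman}, locates up to $d$ defectives among $n$ items by testing pools. In classical group testing (CGT), a pool is positive exactly when it contains a defective. If the tests are fixed in advance and must work for every defective set, the optimal number of tests is $\min\{d^2,n\}$ up to logarithmic factors~\cite{duhwang}. Disjunct matrices give the first term, and individual testing gives the second.

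Damaschke~\cite{damaschke} introduced \emph{threshold group testing} (TGT). A pool is now positive if it has at least $u$ defectives and negative if it has at most $\ell<u$. An adversary decides all other outcomes. At least $u$ defectives must be present, and the best possible accuracy is in general $g$ false positives and $g$ false negatives, where $g=u-\ell-1$ is the \emph{gap}. We consider non-adaptive tests in the ``for all'' model throughout.

Most work on this problem extends the first term, $d^2$. Chen and Fu~\cite{chenfu} used generalized disjunct matrices, and Bui, Cheraghchi, and Echizen~\cite{bce} improved their number of tests and decoding time. For constant thresholds, Cheraghchi~\cite{cheraghchi} showed that $\tO(d^{g+2})$ tests suffice and that the exponent is optimal for large $n$. Growing thresholds without a gap were studied in~\cite{demarco,bcv}. Chung, Matsumoto, and Mazumdar~\cite{cmm} relate the case $u=d/2$, with exactly $d$ defectives, to splitting systems. Stochastic and average-case models are treated in~\cite{chan,cojaoghlan}.

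This paper concerns the second term. As observed in~\cite{bce}, even trivial testing is a problem in TGT: a single item always tests negative when $\ell\ge1$, and may do so when $u\ge2$. Damaschke's substitute~\cite{damaschke} is to test all $\binom nu$ pools of size $u$. How many tests are really needed?

\subsection{Contributions}

Let $t^*$ be the least number of non-adaptive tests that recover every set of between $u$ and $d$ defectives, with at most $g$ false positives and $g$ false negatives, despite $e$ erroneous outcomes. Put $z=2e+1$ and
\[
F_n(s)=\min\{(s+z)s^{g+1},\ zn^{g+1}\}.
\]

\begin{theorem}\label{thm:main}
Fix $g\ge0$, and let $2u\le d\le n$ with $d$ sufficiently large in terms of $g$.
\begin{enumerate}
\item If $d=n$, then $t^*=\tT\big(n\sqrt u+zn^{g+1}/u^g+F_n(u)\big)$.
\item If $u$ is a constant, then $t^*=\tT(F_n(d))$.
\item If $g=e=0$ and $n\le du^{1/4}$, then $t^*=\tT(d\sqrt u)$.
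\end{enumerate}
Each upper bound is attained with a deterministic decoder running in time $(nz)^{O(1)}$, where the exponent depends only on $g$.
\end{theorem}

Consider the error-free case. Without a gap, the first part says that an arbitrary set costs $\tT(n\sqrt u)$ tests. With a gap $g\ge1$, it costs
\[
\tT\big(n^{g+1}/u^g+\min\{u^{g+2},n^{g+1}\}\big).
\]
This is not monotone in the threshold. It is about $n^{g+1}$ at both ends of the range and falls to $n^{1+g/2}$ at $u=\sqrt n$.

The second part gives $\tT(\min\{d^{g+2},n^{g+1}\})$, the threshold analogue of $\min\{d^2,n\}$. In particular, the bound $d^{g+2}$ ceases to be optimal beyond $d=n^{(g+1)/(g+2)}$.

The third part covers polynomially sparse sets with large thresholds. For example, if $u=d/2$ and $d\ge 2n^{4/5}$, the answer is $\tT(d^{3/2})$.

Theorem~\ref{thm:main} follows from a construction (Theorem~\ref{thm:tests}), a decoder (Theorem~\ref{thm:decode}), and a lower bound (Theorem~\ref{thm:lower}). These apply to general $2u\le d\le n$, but in general they leave a factor of up to $\tO(u^2)$ undetermined.

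\subsection{Comparison}

Table~\ref{tab} compares the schemes in the error-free case.

\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|l|}
\hline
Scheme & Setting & Number of tests & Decoding time\\ \hline
Damaschke~\cite{damaschke} & $d=n$ & $\binom nu$ & at least $\binom nu$\\ \hline
Chen and Fu~\cite{chenfu}, Bui et al.~\cite{bce} & $k=d-\ell+u$, large $n$ & $O\big((\frac ku)^u(\frac{k}{d-\ell})^{d-\ell}k\ln\frac nk\big)$ & at least $\binom nu$\\ \hline
Cheraghchi~\cite{cheraghchi} & at most $d$ defectives & $\tO((8u)^ud^{g+2})$ & not considered\\ \hline
De Marco et al.~\cite{demarco} & $g=0$, exactly $d$ defectives & $\tO(d^2/\sqrt u)$ & not considered\\ \hline
Theorem~\ref{thm:main}(1) & $d=n$, fixed $g$ & $\tT(n\sqrt u+n^{g+1}/u^g+F_n(u))$ & $n^{O(1)}$\\ \hline
Theorem~\ref{thm:main}(2) & constant $u$ & $\tT(\min\{d^{g+2},n^{g+1}\})$ & $n^{O(1)}$\\ \hline
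Theorem~\ref{thm:main}(3) & $g=0$, $n\le du^{1/4}$ & $\tT(d\sqrt u)$ & $n^{O(1)}$\\ \hline
\end{tabular}}
\caption{Non-adaptive schemes in the ``for all'' model. The last three rows assume $d\ge2u$.}
\label{tab}
\end{table}

\subsubsection{Number of tests}
The random constructions in~\cite{bce,cheraghchi,demarco} pay a factor of about $d$ for a union bound over all defective sets. We avoid it by testing chains of nested pools. Walking along a chain until a count reaches a given value is a classical idea, used in balanced codes~\cite{knuth} and splitting systems~\cite{stinson}. What is needed here is to share chains among items and to thin them out at the right rate.

Earlier lower bounds are $\widetilde\Omega(d^{g+2})$ for constant thresholds and large $n$~\cite{cheraghchi}, and $\Omega(\min\{d^2/u^2,n/u\})$ for $g=0$~\cite{demarco}. The term $F_n(d)/u^{g+2}$ in Theorem~\ref{thm:lower} is a bound of the same kind.

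\subsubsection{Decoding time}
The decoders in~\cite{chenfu,bce} inspect all $u$-subsets. Ours repeatedly halves the number of misclassified items. Its outline resembles the one-bit sensing scheme of Baraniuk et al.~\cite{baraniuk}, whose thresholds are adaptive. It uses a linear estimator as in~\cite{planvershynin} and local corrections in the spirit of expander codes~\cite{sipser}. Our constants, including the exponent of the running time, are large.

\section{Preliminaries}

\subsection{Notations}

Implicit constants depend only on $g$, and $\tO$ and $\tT$ hide factors $(\ln n)^{O(1)}$. The letter $C$ denotes a sufficiently large constant, chosen last. Define
\[
\Psi(n,s,v)=s\sqrt v+\min\{sv,(n^2sv)^{1/3}\}+F_n(s)/v^g .
\]
This function is nondecreasing in $n$ and $s$, and
\begin{equation}\label{eq:scale}
\Psi(\alpha n,\alpha s,v)\le\max\{\alpha,\alpha^{g+2}\}\,\Psi(n,s,v)\qquad(\alpha>0).
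\end{equation}
We use the inequalities of Chernoff, Bernstein, Berry--Esseen, Doob, and Harris in their standard forms. Also, if $k$ independent events each have probability at most $\beta$, then
\begin{equation}\label{eq:many}
\Pr[\text{at least $j$ of them occur}]\le 2^k\beta^j .
\end{equation}
When a random construction has random size, we bound its expected size and apply Markov's inequality.

\subsection{Problem definition}

A \emph{design} is a list of pools in $[n]$, with repetitions allowed. \emph{Level-$v$ reports} for a set $S$ mark each pool positive or negative. With at most $e$ exceptions, a pool $T$ must be positive if $|T\cap S|\ge v$ and negative if $|T\cap S|\le v-g-1$. The test outcomes are arbitrary level-$u$ reports for the defective set $S$, where $u\le|S|\le d$.

A design is \emph{valid} if its outcomes always determine a set $\hat S$ with $|\hat S\setminus S|\le g$ and $|S\setminus\hat S|\le g$. Thus $t^*$ is the least size of a valid design.

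A pool $T$ \emph{separates} $(S,S')$ at level $v$ if $|T\cap S|\ge v$ and $|T\cap S'|\le v-g-1$. If $z$ pools do so, then $S$ and $S'$ have no level-$v$ reports in common.

\subsection{Levels and classes}

Call $(s,v)$ \emph{feasible} if $g+1\le v\le(s+g+1)/2$. We always write $p=v/s$. Feasibility gives $p\le1$, and $p\le0.6$ if $s\ge5(g+1)$. For $s\ge u$, put $v(s)=\min\{u,s-\ell\}$. Then $(s,v(s))$ is feasible.

\begin{lemma}\label{lem:basic}
\emph{(a)} Let $|S|=|S'|=s$. If $T$ separates $(S',S)$ at level $s-\ell$, then its complement separates $(S,S')$ at level $u$. Negating level-$u$ reports for $S$ on the complements of some pools gives level-$(s-\ell)$ reports for $S$ on those pools.

\emph{(b)} Let $n\ge2g+2$, $|X'|\le|X|$, and $|X\setminus X'|>g$. There are sets $S\subseteq X$ and $S'\supseteq X'$, both of size $\min\{|X|,n-g-1\}$, with $|S\setminus S'|>g$. Any pool separating $(S,S')$ separates $(X,X')$ at the same level.
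\end{lemma}

\begin{proof}
For (a), complementation replaces a count $j$ by $s-j$, and $s-\ell-g-1=s-u$. For (b), fix $A\subseteq X\setminus X'$ of size $g+1$. Choose $A\subseteq S\subseteq X$ and $X'\subseteq S'\subseteq[n]\setminus A$ of the stated size.
\end{proof}

A \emph{class} is a triple $(s_0,v_0,\Delta)$ of powers of two with $v_0\le s_0\le n$ and $\Delta\le4s_0$. It contains the feasible pairs $(s,v)$ with $s_0\le s<2s_0$ and $v_0\le v<2v_0$. There are $O(\ln^3n)$ classes. Put
\[
\delta=\Delta v_0/s_0,\qquad\text{so that}\qquad \delta\le4v_0\quad\text{and}\quad\delta/2<\Delta p<2\delta .
\]
An \emph{instance} of the class is a triple $(S,S',v)$ with $|S|=|S'|=s$ and $(s,v)$ in the class, where $m=|S\setminus S'|$ satisfies $m>g$ and $\Delta/2<m\le\Delta$.

\section{Improved upper bounds on the number of tests}

\subsection{Main idea}

A random pool with $v$ items of $S$ contains about $\delta$ items of $S\triangle S'$. If $\delta$ is large, its counts in $S$ and $S'$ differ by about $\sqrt\delta$. A chain with steps of that size therefore suffices to separate the two sets. The difference depends only on $S\setminus S'$ and $S'\setminus S$, so it needs only a small union bound. The place where the chain crosses level $v$ depends on all of $S$, but it is sharply concentrated.

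If $\delta$ is bounded, we hit the level exactly. A chain that grows by one item at a time does so for every $S$, and a binary tree lets all items share such chains.

\subsection{Distant sets}

Fix $0<\gamma\le1/20$ and a class with large $\delta$. Put $w=\lfloor\gamma\sqrt\delta/2\rfloor$ and $\rho=\min\{1,3v_0/s_0\}$. Give the items independent uniform labels in $[0,1]$, and let $T(\theta)$ be the set of items with label at most $\theta$. A \emph{sweep} is one of the following two chains.
\begin{itemize}
\item \emph{Type A:} the first $\min\{jw,n\}$ items in label order, for $1\le j\le\lceil|T(\rho)|/w\rceil$.
\item \emph{Type B:} the pools $T(jh)$ for $1\le j\le\lceil\rho/h\rceil$, where $h=w/(32s_0)$.
\end{itemize}
We take $k$ independent sweeps of one type, where
\[
k=\lceil C(\Delta\ln n+z)\rceil\ \text{ for type A},\qquad k=\lceil C((\Delta+s_0/w)\ln n+z)\rceil\ \text{ for type B}.
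\]

A sweep has $O(v_0n/(s_0w))$ pools in expectation for type A, and $O(v_0/w)$ pools for type B. The respective totals are
\[
O(n\sqrt\delta\ln n+zn)\qquad\text{and}\qquad O\big((s_0\sqrt{v_0}+s_0v_0/\delta)\ln n+zv_0\big).
\]
The cheaper type has $O(\Psi(n,s_0,v_0)\ln n)$ pools. To see this, note that $F_n(s_0)/v_0^g\ge\min\{(s_0+z)s_0,zn\}$. If this minimum is $(s_0+z)s_0$, type B meets the bound. Otherwise $zn\le\Psi(n,s_0,v_0)$, and we use
\[
\min\{n\sqrt\delta,\ s_0v_0/\delta\}\le\min\{s_0v_0,\ (n^2s_0v_0)^{1/3}\}.
\]

Let $T_i(\cdot)$ refer to the $i$th sweep. Given $s$-sets $S$ and $Z$, put
\[
D_i(\theta)=|T_i(\theta)\cap S|-|T_i(\theta)\cap Z| .
\]
Given level-$v$ reports for $S$, let $T$ be the first positive pool of sweep $i$, and define the \emph{residual} $r_i=v-|T\cap Z|$. If no pool is positive, set $r_i=0$.

\begin{lemma}\label{lem:sweep}
There is $\delta_0=\delta_0(g,\gamma)$ such that, if $\delta\ge\delta_0$, the following holds with probability at least $0.9$ for either type. For all $(s,v)$ in the class, all $s$-sets $S,Z$ with $|S\setminus Z|\le\Delta$, and all level-$v$ reports for $S$, all but $\gamma k$ sweeps satisfy
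\[
|r_i-D_i(p)|\le\gamma\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Since $s\ge v_0\ge\delta/4$, we may assume that $p\le0.6$ and $w\ge g$. Let $\eta$ be a small multiple of $\gamma^3$, and put $I=[(1-\eta)p,(1+\eta)p]$. Then $I\subseteq[0,\min\{\rho,2/3\}]$. We discard three kinds of sweeps.

\emph{Rough sweeps.} Call a sweep rough if $|D(\theta)-D(p)|>\gamma\sqrt\delta/2$ for some $\theta\in I$. For a uniform label $U$, the process $\mathbf 1[U>\theta]/(1-\theta)$ is a martingale. Because $|S\setminus Z|=|Z\setminus S|$, so is $M(\theta)=D(\theta)/(1-\theta)$, and
\[
\E M(\theta)^2=2|S\setminus Z|\,\theta/(1-\theta).
\]
The increment of $M$ across $I$ thus has variance $O(\eta\delta)$, and $\E M(p)^2=O(\delta)$. Also,
\[
|D(\theta)-D(p)|\le|M(\theta)-M(p)|+\eta|M(p)|\qquad(\theta\in I).
\]
By the inequalities of Doob and Chebyshev, a sweep is rough with probability $O(\eta/\gamma^2)\le\gamma/8$. More than $\gamma k/4$ sweeps are rough with probability at most $\exp(-\gamma k/24)$. Roughness depends only on $(S\setminus Z,Z\setminus S,s,v)$, which has $n^{O(\Delta)}$ values. A union bound therefore applies.

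\emph{Displaced sweeps.} Let $\tau'$ and $\tau$ be the $(v-g)$th and $v$th smallest labels in $S$. If $\tau\in I$, let $T^+$ be the first pool of the sweep that contains $T(\tau)$. Call the sweep displaced if $\tau'\notin I$, or $\tau\notin I$, or $T^+\setminus T(\tau)$ contains at least $w$ items of $Z$.

The first two events have probability $\exp(-\Omega(\eta^2v_0))$, by Chernoff's bound. The third is impossible for type A. For type B, condition on $\tau\in I$ and on $T(\tau)$. The remaining labels are independent and uniform in $(\tau,1]$, so the third event has probability at most
\[
\binom sw(3h)^w\le\exp(-w/2),
\]
where we used $sh\le w/16$.

A sweep is thus displaced with probability at most $\exp(-a)$, where $a=\Omega(\eta^2v_0)$ for type A and $a=w/4$ for type B. Here we used $v_0\ge\delta/4$ and took $\delta_0$ large, which also makes $a$ large. By~\eqref{eq:many}, at least $\gamma k/4$ sweeps are displaced with probability at most $\exp(-a\gamma k/8)$. For both types $ak=\Omega(Cs_0\ln n)$; for type A this uses $v_0\Delta=\delta s_0$. This allows a union bound over the $n^{O(s_0)}$ triples $(S,Z,v)$.

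\emph{Erroneous sweeps.} At most $e\le\gamma k/4$ sweeps contain an erroneous report.

In any other sweep, the first positive pool $T$ satisfies $T(\tau')\subseteq T\subseteq T^+$. If $T\subseteq T(\tau)$, then $T=T(\theta)$ for some $\theta\in I$, and $0\le r_i-D_i(\theta)\le g$. Otherwise $T=T^+$, and $0\le D_i(\tau)-r_i<w$. In both cases $|r_i-D_i(p)|\le w+\gamma\sqrt\delta/2\le\gamma\sqrt\delta$.
\end{proof}

From now on, $\gamma$ is the absolute constant required in Lemma~\ref{lem:linear}, and $\delta_0$ is a sufficiently large constant depending on $g$.

\begin{lemma}\label{lem:far}
If $\delta\ge\delta_0$, there is a list of $\tO(\Psi(n,s_0,v_0))$ pools in which every instance of the class is separated by $z$ pools.
\end{lemma}

\begin{proof}
Use the cheaper type of sweep, and put $Z=S'$. Pairing $S\setminus S'$ with $S'\setminus S$ writes $D_i(p)$ as a sum of $m$ independent centered variables in $\{0,\pm1\}$. Its variance is $2mp(1-p)\ge\delta/5$. By Berry--Esseen, $\Pr[D_i(p)\ge\sqrt\delta/10]\ge0.4$. Apply Chernoff's bound and a union bound over $(S\setminus S',S'\setminus S,s,v)$. With probability at least $0.9$, every instance has at least $k/5$ such sweeps.

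Now apply Lemma~\ref{lem:sweep} to the reports that are positive exactly when $|T\cap S|\ge v$. At least $k/5-\gamma k\ge z$ sweeps have $r_i\ge\sqrt\delta/20\ge g+1$. The first positive pool of each separates $(S,S')$.
\end{proof}

\subsection{Close sets}

\begin{lemma}\label{lem:tree}
For every $B\subseteq[n]$ and integer $c\ge1$, there is a family $\mathcal G(B)$ of $O(|B|\lceil n/c\rceil^g\ln n)$ subsets of $B$ with the following property. If $A\subseteq S\cap B$, $|A|=g+1$, and $gc+1\le v\le|S\cap B|$, then some $T\in\mathcal G(B)$ satisfies $A\subseteq T$ and $|T\cap S|=v$.
\end{lemma}

\begin{proof}
Order $B$ and halve it repeatedly. This gives a binary tree of depth $O(\ln n)$ whose leaves are singletons. Let $\mathcal J$ contain the singletons and, for every node $X$ with sibling $Y$, the unions of $X$ with the nonempty initial segments of $Y$. Each level contributes at most $|B|$ sets. For every $x\in B$, climbing from its leaf gives a chain in $\mathcal J$ from $\{x\}$ to $B$ that adds one item at a time.

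Partition $B$ into at most $\lceil n/c\rceil$ cells of size at most $c$. Let $\mathcal G(B)$ consist of all unions of a member of $\mathcal J$ with $g$ cells, not necessarily distinct.

Write $A=\{x_0,\dots,x_g\}$, and add the cells of $x_1,\dots,x_g$ to every set in the chain of $x_0$. Along the resulting chain, the number of items of $S$ starts at no more than $gc+1\le v$. It ends at no less than $v$ and rises by at most one per step. Hence it equals $v$ somewhere.
\end{proof}

\begin{lemma}\label{lem:near}
If $\delta<\delta_0$, there is a list of $\tO(F_n(s_0)/v_0^g)$ pools in which every instance of the class is separated by $z$ pools.
\end{lemma}

\begin{proof}
Write $P=S\setminus S'$ and $Q=S'\setminus S$, and note that $mp<2\delta_0$. A pool $T$ separates the instance if
\begin{equation}\label{eq:exact}
|T\cap S|=v,\qquad|T\cap P|\ge g+1,\qquad T\cap Q=\emptyset .
\end{equation}
We give one construction for each term in the minimum defining $F_n$. Both use $1-x\ge\exp(-3x)$ for $0\le x\le0.9$.

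\emph{Trees.} Put $q=\min\{0.9,4\delta_0/\Delta\}$, so that $0.9\le qm\le4\delta_0$. Put $c=\max\{1,\lfloor v_0/(g+1)\rfloor\}$, so that $gc+1\le v$. Draw $k=\lceil C\Delta\ln n\rceil$ independent blocks $B$, each containing every item independently with probability $q$. Take $z$ copies of each family $\mathcal G(B)$. The expected number of pools is $\tO(zn^{g+1}/v_0^g)$.

Call $B$ \emph{clean} if $|B\cap P|\ge g+1$ and $B\cap Q=\emptyset$. Call it \emph{full} if $|B\cap S|\ge v$. By Lemma~\ref{lem:tree}, one clean and full block supplies $z$ pools satisfying~\eqref{eq:exact}. For $1\le j\le N$,
\begin{equation}\label{eq:bin}
\Pr[\mathrm{Bin}(N,q)\ge j]\ge(Nq/j)^j\exp(-3qN).
\end{equation}
A block is therefore clean with probability at least a constant $c_1>0$. Put $R=\max\{80/c_1,5(g+1)\}$.

Suppose first that $s\le Rm$. Then $v<2R\delta_0$ and $0.9\le qs\le4R\delta_0$. By~\eqref{eq:bin} and Harris's inequality on the items of $S$, a block is clean and full with probability $\Omega(1)$. There are $n^{O(\Delta)}$ such instances, so a union bound gives each of them a clean and full block.

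Suppose next that $s>Rm$. By Chernoff's bound and a union bound over $(P,Q)$, at least $c_1k/2$ blocks are clean. Since $p\le0.6$, we have $q\ge1.5p$. A block thus fails to be full with probability at most $\exp(-qs/18)\le\exp(-s/(20m))$. By~\eqref{eq:many}, at least $c_1k/2$ blocks fail with probability at most
\[
2^k\exp\big(-c_1ks/(40m)\big)\le\exp\big(-c_1ks/(80m)\big)=n^{-\Omega(Cs)} .
\]
A union bound over $(S,v,m)$ completes this construction.

\emph{Independent pools.} This is the usual random construction, with density near $v/s$ as in~\cite{chan,demarco}. Put $\rho'=\min\{1,6v_0/s_0\}$. For each pool, choose $\theta$ uniformly in $[0,\rho']$ and include each item independently with probability $\theta$. Fixing $g+1$ items of $P$ shows that~\eqref{eq:exact} has probability at least
\[
\frac1{\rho'}\Big(\frac p{g+1}\Big)^{g+1}\int_0^{\rho'}\binom sv\theta^v(1-\theta)^{s-v}(1-\theta)^m\,d\theta .
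\]
If $p>0.6$, then $s$ is bounded, $\rho'=1$, and this probability is $\Omega(1)$.

Otherwise, $(s+1)\binom sv\theta^v(1-\theta)^{s-v}$ is a density with mean $(v+1)/(s+2)\le\min\{0.6,2p\}$. By Markov's inequality, it has mass at least $1/3$ below $\min\{0.9,3p\}\le\rho'$. In that range, $(1-\theta)^m\ge\exp(-18\delta_0)$. Since $\rho'\le12p$, the probability is $\Omega(p^g/s)$.

By Chernoff's bound and a union bound over the $n^{O(s_0)}$ instances, $C(s_0\ln n+z)s_0^{g+1}/v_0^g$ pools suffice.
\end{proof}

\subsection{The design}

Taking the union of the lists in Lemmas~\ref{lem:far} and~\ref{lem:near} over $s_0$ and $\Delta$ gives the following.

\begin{proposition}\label{prop}
Let $v_0$ be a power of two with $v_0\le d\le n$. There is a list of $\tO(\Psi(n,d,v_0))$ pools with the following property. For every feasible $(s,v)$ with $s\le d$ and $v_0\le v<2v_0$, any $s$-sets $S,S'$ with $|S\setminus S'|>g$ are separated at level $v$ by $z$ pools.
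\end{proposition}

\begin{theorem}\label{thm:tests}
Fix $g$ and let $2u\le d\le n$. There is a design with $\tO(\Psi(n,d,u)+F_n(u))$ tests for which every set of size in $[u,d]$ that is consistent with the outcomes has at most $g$ false positives and $g$ false negatives.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop} with size bound $d$ and $v_0\le u<2v_0$. Apply it also with size bound $2u$ and every $v_0\le u$. Then add the complement of every pool. The number of tests is as stated, because $\Psi(n,2u,v_0)=O(\Psi(n,d,u)+F_n(u))$ for $v_0\le u$.

Since $v(s)=u$ for $s\ge2u$, these lists cover $(s,v(s))$ for all $u\le s\le d$. By Lemma~\ref{lem:basic}(a), any $s$-sets with $|S\setminus S'|>g$ are separated at level $u$ by $z$ pools.

Let $X$ and $X'$ have sizes in $[u,d]$ and be consistent with the same outcomes, with $|X'|\le|X|$. Since $n-g-1\ge u$, Lemma~\ref{lem:basic}(b) forces $|X\setminus X'|\le g$. Hence also $|X'\setminus X|\le g$.
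\end{proof}

\section{A polynomial-time decoding algorithm}

\begin{theorem}\label{thm:decode}
Fix $g$ and let $2u\le d\le n$. There is a valid design with $\tO(\Psi(n,d,u)+F_n(u))$ tests and a deterministic decoder that, given a description of the design, runs in time $(nz)^{O(1)}$. The exponent depends only on $g$.
\end{theorem}

\subsection{Proposed algorithm}

We start from the design of Theorem~\ref{thm:tests}. For every class containing a pair $(s,v(s))$ with $u\le s\le d$, we add the pools described below and their complements. Let $K\ge8\delta_0$ be a sufficiently large constant.

For each $s\in[u,d]$, the decoder does the following.
\begin{enumerate}
\item Put $v=v(s)$ and choose $s_0,v_0$ accordingly. Convert the outcomes into level-$v$ reports, using Lemma~\ref{lem:basic}(a) if $v<u$.
\item Set $\Delta=4s_0$, and let $Z$ be any $s$-set.
\item While $\Delta>K$, compute $Z'$ by Lemma~\ref{lem:linear} or Lemma~\ref{lem:vote}. Add or delete items to give it size $s$, call the result $Z$, and halve $\Delta$.
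\item List all sets within Hamming distance $K$ of $Z$.
\end{enumerate}
It outputs any listed set of size in $[u,d]$ that is consistent with the outcomes.

\subsection{Correctness}

A \emph{refinement} for a class is a list of pools together with an algorithm. The algorithm receives $(s,v)$ in the class, level-$v$ reports for an unknown $s$-set $S$, and an $s$-set $Z$ with $|S\triangle Z|\le\Delta$. It must return $Z'$ with $|S\triangle Z'|\le\Delta/4$.

Resizing $Z'$ at most doubles this distance. So if refinements exist, the run with $s=|S|$ maintains $|S\triangle Z|\le\Delta$ and lists $S$. The output is then correct by Theorem~\ref{thm:tests}.

\begin{lemma}\label{lem:linear}
Every class with $\delta\ge\delta_0$ has a polynomial-time refinement with $\tO(\Psi(n,s_0,v_0))$ pools.
\end{lemma}

\begin{proof}
Use the sweeps of Lemma~\ref{lem:sweep}. The sets $T_i(p)$, for the at most $n^2$ values of $p$, are stored with the design. Put
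\[
\mathbf x=\mathbf 1_S-\mathbf 1_Z,\qquad\mathbf a_i=\mathbf 1_{T_i(p)}-p\mathbf 1,\qquad\lambda=\sqrt{\Delta p}\ge1 .
\]
The entries of $\mathbf x$ sum to zero, so $\langle\mathbf a_i,\mathbf x\rangle=D_i(p)$. Let $\phi$ be truncation to $[-L,L]$, for a constant $L$ chosen below. Compute
\[
\hat{\mathbf x}=\frac{\lambda}{kp(1-p)}\sum_{i=1}^k\phi(r_i/\lambda)\,\mathbf a_i,\qquad Z'=\{j:\mathbf 1_Z(j)+\hat x_j>1/2\}.
\]
Each misclassified item has $|\hat x_j-x_j|\ge1/2$. It therefore suffices to show that $|\langle\hat{\mathbf x}-\mathbf x,\boldsymbol\sigma\rangle|<\Delta/8$ for all $\boldsymbol\sigma\in\{0,\pm1\}^n$ with at most $\Delta$ nonzero entries.

Put $X_i=\langle\mathbf a_i,\mathbf x\rangle/\lambda$ and $Y_i=\langle\mathbf a_i,\boldsymbol\sigma\rangle/\lambda$. Then $\E X_1Y_1=(1-p)\langle\mathbf x,\boldsymbol\sigma\rangle/\Delta$. Since $p\le0.6$, it is enough to prove
\begin{equation}\label{eq:goal}
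\Big|\frac1k\sum_i\phi(r_i/\lambda)Y_i-\E X_1Y_1\Big|<0.05 .
\end{equation}

Both $X_i$ and $Y_i$ have variance at most one. By Bernstein's inequality, they have exponential tails with absolute constants. Choose absolute constants $L\ge1$ and $L'$ such that
\[
\E|(X_1-\phi(X_1))Y_1|\le0.01,\qquad\E\big[|Y_1|\,\mathbf 1[|Y_1|>L']\big]\le0.001/L .
\]
Apply Bernstein's inequality for sub-exponential variables to $\phi(X_i)Y_i$, to $|Y_i|$, and to $|Y_i|\mathbf 1[|Y_i|>L']$. Except with probability $\exp(-\Omega(k))$, all three empirical means are within $0.001/L$ of their expectations. A union bound covers the $n^{O(\Delta)}$ triples $(\mathbf x,\boldsymbol\sigma,p)$. In particular, the mean of $\phi(X_i)Y_i$ is within $0.011$ of $\E X_1Y_1$.

By Lemma~\ref{lem:sweep}, $|r_i/\lambda-X_i|\le2\gamma$ for all but $\gamma k$ indices. Replacing $\phi(X_i)$ by $\phi(r_i/\lambda)$ thus changes the mean by at most
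\[
4\gamma+2L(\gamma L'+0.002/L).
\]
This is at most $0.01$ for a small absolute constant $\gamma$, which proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:vote}
Every class with $\delta<\delta_0$ and $\Delta>K$ has a refinement with $\tO(\Psi(n,s_0,v_0))$ pools that runs in time $(nz)^{O(1)}$.
\end{lemma}

\begin{proof}
Put $q=K/\Delta$. For $(s,v)$ in the class, we have $qs\ge Kv/(2\delta_0)\ge4v$ and $qs\ge K/4$. Draw $k=\lceil C\Delta\ln n\rceil$ independent blocks, each containing every item independently with probability $q$. On each block $B$ with $|B|\ge2v_0$, place the list of Proposition~\ref{prop}, with ground set $B$ and size bound $\min\{|B|,\lceil4qs_0\rceil\}$.

With high probability, all blocks have size $O(qn\ln n)$. Since $kq=O(\ln n)$, the number of pools is as claimed by~\eqref{eq:scale}.

A \emph{candidate} for $B$ is a set $X\subseteq B$ that is consistent with the block's level-$v$ reports and satisfies
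\[
|X\triangle(Z\cap B)|\le2K,\qquad qs/2\le|X|\le2qs .
\]
For each block, find a candidate by exhaustive search, or take the empty set if there is none. Each block votes on its own items according to the chosen set. Let $Z'$ be the result of the majority vote.

Any two candidates for $B$ differ in at most $2g$ items. Otherwise Lemma~\ref{lem:basic}(b), applied inside $B$, gives sets of equal size at least $2v-g-1$. Proposition~\ref{prop} separates these with $z$ pools, a contradiction. Call $B$ \emph{regular} if $S\cap B$ is a candidate. A regular block thus casts at most $2g$ wrong votes.

The following properties hold together with probability at least $0.9$.
\begin{enumerate}
\item Every item lies in at least $kq/2$ blocks. This follows from Chernoff's bound.
\item For all $S$ and $Z$, at most $k/100$ blocks are irregular. A block contains more than $2K$ items of $S\triangle Z$ with probability at most $\exp(-K/3)$. It violates the size condition with probability at most $2\exp(-qs/8)$. By~\eqref{eq:many}, these events occur in $k/200$ blocks with probabilities at most $\exp(-k)$ and $\exp(-\Omega(kqs))$, respectively. Take a union bound over $S\triangle Z$ for the first event and over $S$ for the second.
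\item Any $\Delta/8$ items and any collection of at most $k/100$ blocks have fewer than $kK/64$ incidences. The mean is at most $kK/800$, so the failure probability is at most $2^{-kK/64}$. There are at most $2^kn^\Delta$ choices.
\end{enumerate}

A misclassified item receives at least $kq/4$ wrong votes. By the last two properties, fewer than $\Delta/8$ items receive $kq/8$ votes from irregular blocks. At most $2gk/(kq/8)=16g\Delta/K\le\Delta/8$ items receive $kq/8$ wrong votes from regular blocks. Hence $|S\triangle Z'|\le\Delta/4$.
\end{proof}

\subsection{Complexity}

A class containing $(s,v(s))$ has $v_0>u/2$ or $s_0<2u$. In either case, $\Psi(n,s_0,v_0)=O(\Psi(n,d,u)+F_n(u))$. Summing over the classes gives the stated number of tests, which is $(nz)^{O(1)}$.

The decoder performs $O(n\ln n)$ refinements, and each exhaustive search inspects at most $(n+1)^{2K}$ sets. Since $K$ depends only on $g$, this proves Theorem~\ref{thm:decode}.

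\section{Lower bounds on the number of tests}

\begin{theorem}\label{thm:lower}
Fix $g$, and let $2u\le d\le n$ with $d$ sufficiently large in terms of $g$. Then
\[
t^*=\Omega\Big(d\sqrt u+\frac{zd^{g+1}}{u^g}+\frac{F_n(d)}{u^{g+2}}+F_n(u)\Big).
\]
\end{theorem}

Fix a valid design with $t$ pools. For the first two terms, order the items uniformly at random, and let $S_s$ consist of the first $s$ items. For a pool $T$ with $|T|\ge u$, let $\tau$ be the position of its $u$th item. Smaller pools play no role in these two arguments.

\subsection{First term}

The point is that a pool is informative for only a narrow range of sizes. Let a pool be positive exactly when it has at least $u$ defectives, so that its outcome on $S_s$ is $\mathbf 1[\tau\le s]$. If $|T|=N$, the formulas for order statistics of a random subset give
\[
\mu=\E\tau=\frac{u(n+1)}{N+1},\qquad\operatorname{Var}\tau=\frac{u(N-u+1)(n+1)(n-N)}{(N+1)^2(N+2)}\le\frac{\mu^2}u .
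\]
We claim that the entropies of this outcome, summed over $s\le d$, total $O(d/\sqrt u)$. Recall that a bit taking some value with probability at most $x$ has entropy $O(x^{3/4})$.

If $\mu\le2d$, put $\sigma=2d/\sqrt u$. By Chebyshev's inequality, the $s$th entropy is $O(\min\{1,(\sigma/|s-\mu|)^{3/2}\})$. These terms sum to $O(\sigma)$. If $\mu>2d$, then $\Pr[\tau\le d]\le4/u$, and each entropy is $O(u^{-3/4})$. This proves the claim.

For $d/2\le s\le3d/4$, the outcomes determine $S_s$ up to $(n+1)^{2g}$ possibilities. Their joint entropy is therefore at least
\[
\ln\binom ns-2g\ln(n+1)\ge\Big(\frac d2-2g\Big)\ln\frac{4n}{3d}-2g\ln(2d)=\Omega(d).
\]
Summing over $s$ and using subadditivity gives $td/\sqrt u=\Omega(d^2)$.

\subsection{Second term}

Let $d/2\le s\le d-2g-1$. No output is acceptable for both $S_s$ and $S_{s+2g+1}$. Every pool that does not separate $(S_{s+2g+1},S_s)$ at level $u$ has an outcome allowed for both sets. If at most $2e$ pools separated them, dividing those pools into two groups of at most $e$ would give common reports. So at least $z$ pools separate them.

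For such a pool, $s<\tau\le s+2g+1$, and at least $g$ of the $2g$ positions before $\tau$ hold its items. A pool thus serves at most $2g+1$ values of $s$. Given $\tau>d/2$, its first $u-1$ items occupy a uniform subset of the earlier positions. It therefore serves any value with probability at most $\binom{2g}g(2u/d)^g$. Taking expectations gives
\[
z(d/2-2g-1)\le t\,(2g+1)(8u/d)^g .
\]

\subsection{Third and fourth terms}

Put $\kappa=(g+1)(g+2)$.

\begin{lemma}\label{lem:cover}
There is $c>0$, depending only on $g$, with the following property. Let $a\ge1$ and $2\le b\le n-\kappa$ be integers, put $r=b/a$, and let $R_1,\dots,R_t\subseteq[n]$ with
\[
t\le c\min\{(r+z)r^{g+1},\ z(n/a)^{g+1}\}.
\]
Then there are disjoint sets $B,A_1,\dots,A_{g+2}$, with $|B|=b$ and $|A_j|=g+1$, such that at most $e$ pairs $(i,j)$ satisfy both $A_j\subseteq R_i$ and $|R_i\cap B|<a$.
\end{lemma}

\begin{proof}
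Choose disjoint sets $B_0,A_1,\dots,A_{g+2}$ uniformly at random, with $|B_0|=\lceil b/2\rceil$.

Call $(i,j)$ \emph{open} if $A_j\subseteq R_i$ and $|R_i\cap B_0|<a$. This requires $|R_i\cap(A_j\cup B_0)|\le a+g$. Given $A_j\cup B_0$, the set $A_j$ is a uniform $(g+1)$-subset of it. So a pair is open with probability $O(r^{-g-1})$.

Call $(i,j)$ \emph{small} if $A_j\subseteq R_i$ and $|R_i|<a+\kappa$. This has probability $O((a/n)^{g+1})$. By Markov's inequality, some choice has at most $(r+z)/8$ open pairs and at most $z/4$ small pairs. Note that $\lfloor z/4\rfloor\le e$.

If $r\le z$, at most $e$ pairs are open. Otherwise at most $r/4$ are open. In that case, for each open pair that is not small, add to $B_0$ any $a$ items of $R_i\setminus\bigcup_jA_j$. This adds at most $b/4$ items and leaves only small pairs open. In both cases, extend $B_0$ to a set $B$ of size $b$ that avoids all the $A_j$.
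\end{proof}

For the third term, let the $R_i$ be the pools, with $a=u$ and $b=d-\kappa\ge u$. Suppose that $t$ satisfies the hypothesis of the lemma. Declare $T$ positive exactly when $|T\cap B|>\ell$. These outcomes are consistent with $B$. For $B\cup A_j$, an outcome is wrong only if $A_j\subseteq T$ and $|T\cap B|=\ell$, which happens at most $e$ times. The output must therefore meet every $A_j$, and so it has more than $g$ false positives for $B$. This contradiction gives $t=\Omega(F_n(d)/u^{g+2})$.

For the fourth term we may assume $u\ge2\kappa$, since otherwise $F_n(u)=O(z)$. Let the $R_i$ be the complements of the pools, with $a=1$ and $b=u+g+1-\kappa$. Suppose again that the lemma applies. The set $W=B\cup\bigcup_jA_j$ has size $u+g+1$. Declare $T$ positive exactly when $|T\cap W|\ge u+1$.

Consider the $u$-set $W\setminus A_j$. Every positive pool contains at least $\ell+1$ of its items. A negative outcome is wrong only if $T\cap W=W\setminus A_j$, which happens at most $e$ times. All $g+2$ sets $W\setminus A_j$ are thus consistent with the outcomes. The output must omit an item of every $A_j$, and so it has more than $g$ false negatives for $W\setminus A_1$. Hence $t=\Omega(F_n(u))$, which completes the proof of Theorem~\ref{thm:lower}.

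\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:decode} gives
\[
t^*=\tO\big(d\sqrt u+\min\{du,(n^2du)^{1/3}\}+F_n(d)/u^g+F_n(u)\big).
\]
This is always within a factor $\tO(u^2)$ of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item If $d=n$, the second term is at most $nu^{1/3}$ and the third is $zn^{g+1}/u^g$.
\item If $u$ is a constant, every term is $O(F_n(d))$, because $F_n(d)\ge d$.
\item If $g=e=0$ and $n\le du^{1/4}$, then $(n^2du)^{1/3}\le d\sqrt u$ and $F_n(\cdot)\le n\le d\sqrt u$.
\end{enumerate}
In each case, Theorem~\ref{thm:lower} supplies the matching lower bound. \hfill$\square$

\section{Conclusion}

For every fixed gap, every threshold $u\le n/2$, and every number of errors, we have determined the cost of recovering an arbitrary set of at least $u$ defectives up to polylogarithmic factors. This cost is attained with polynomial-time decoding. For constant thresholds, the result extends to all large $d$.

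Sparse sets with growing thresholds are not settled in general. Without gap and errors, for example, we do not know whether the term $(n^2du)^{1/3}$ is necessary, or whether about $d^2$ tests are needed at every threshold when $n$ is large. It would also be useful to make the designs explicit and to reduce the exponent of the decoder.

\end{document}
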